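# Resampling homogeneous strong mixing random fields without a mixing rate: uniform consistency and the sharp almost sure range of block sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Politis and Romano (1993) proved that the 'blocks of blocks' jackknife and bootstrap are consistent in probability for an average of $Q$ window statistics of a homogeneous random field on $\mathbf Z^n$. They required more than six moments, a polynomial mixing rate, a central limit theorem and a deterministic block size. We keep their strong mixing condition, in which the index sets are unrestricted, and their bound on the overlap of windows, but we assume no mixing rate.

If the squared centered window statistics are uniformly integrable, the methods are consistent in probability, uniformly over blocks whose sides diverge, are at most half the sides of the sample, and enclose a volume $b=o(Q)$. For a fixed window statistic of finite variance and samples of bounded aspect ratio, the uniform convergence is almost sure in the range $b=O(Q/(\log\log Q)^2)$. The same is true for slowly changing windows under a uniform tail condition. This range is exact for the class of fields considered: beyond it, the methods fail almost surely for a field with an exponential moment.

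*AMS subject classifications.* Primary 62G09; secondary 62M40, 60F15.

*Key words and phrases.* Bootstrap, jackknife, maximal correlation, random fields, strong consistency, strong mixing.

## 1. Introduction

Let $\{X(\mathbf t),\mathbf t\in\mathbf Z^n\}$ be a homogeneous (strictly stationary) random field with values in $\mathbf R^d$, observed on a rectangle of $N$ sites. Its mean, autocovariances and spectral density can each be estimated by an average $\bar T$ of $Q$ statistics computed on translated windows. A confidence interval requires an approximation to the law of $\bar T$. Block resampling, due for sequences to Künsch (1989) and Liu and Singh (1992), supplies one.

Politis and Romano (1993), henceforth PR, developed the 'blocks of blocks' jackknife, bootstrap and circular bootstrap for this problem. Their consistency theorems assume that the window statistics have bounded moments of order $2p+\delta>6$, that $\sum_w w^{np-1}\alpha_X(w)^{\delta/(2p+\delta)}<\infty$, and that $\bar T$ is asymptotically normal. The conclusions hold in mean square or in probability, along one deterministic sequence of block volumes $b=o(Q)$. The noncircular bootstrap also requires $b=o(Q^{2/3})$.

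Later work weakened such hypotheses, mostly for the sample mean. Radulović (1996) showed that for strong mixing sequences the bootstrap works in probability whenever the normalized sums are asymptotically normal with uniformly integrable squares. Tewes, Politis and Nordman (2019) derived this from subsampling. They also treated random fields with $2+\delta$ moments and a polynomial rate, for a coefficient that depends on the sizes of the index sets. Bucchia and Wendler (2017) treated a wild bootstrap for fields, with more than four moments and a rate. These results concern deterministic block sizes and convergence in probability.

Almost sure results for sequences were obtained by Shao and Yu (1993), Peligrad (1998) and Sharipov and Wendler (2012). For instance, Theorem 2.2 of the last paper assumes more than two moments, a polynomial rate, and a block length that is $O(N^\epsilon)$, $\epsilon<1$, and constant on dyadic ranges of $N$.

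This paper strengthens the consistency theorems of PR in three directions. We retain their mixing condition and their bound on the overlap of windows, but assume neither a rate nor a central limit theorem.

(a) If the squared centered window statistics are uniformly integrable, consistency in probability holds *simultaneously* for all admissible blocks with diverging sides and $b=o(Q)$. The blocks may therefore be chosen from the data (Theorem 1).

(b) For a fixed window statistic of finite variance and samples of bounded aspect ratio, the simultaneous convergence is *almost sure* when $Q/b\ge c(\log\log Q)^2$, for any $c>0$. Slowly changing windows are also covered, under a uniform tail condition (Theorem 2).

(c) The threshold $(\log\log Q)^2$ cannot be lowered over this class of fields, even for the mean of a field with an exponential moment (Theorem 3).

For the sample mean and one deterministic block sequence, consistency in probability can already be assembled from Bradley's (1992) central limit theorem and the criteria of Tewes et al. We claim no novelty for that case. To our knowledge, the uniformity under second moments in (a) and the results (b) and (c) are new. The mixing condition of PR allows interlaced index sets of any size. It is therefore stronger than past–future mixing of sequences, and our theorems do not contain those proved for such weaker coefficients.

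## 2. Definitions and assumptions

Let $\mathcal F(\mathbf E)$ be the $\sigma$-algebra generated by $\{X(\mathbf t),\mathbf t\in\mathbf E\}$, and put
$$\alpha_X(w)=\sup|P(A\cap B)-P(A)P(B)|.$$
The supremum is over $A\in\mathcal F(\mathbf E_1)$, $B\in\mathcal F(\mathbf E_2)$ and all sets $\mathbf E_1,\mathbf E_2$ at sup-distance at least $w$. Define $\rho_X(w)$ likewise, as the supremum of the correlations between square integrable variables measurable with respect to these two $\sigma$-algebras.

For a vector $\mathbf Q$ of positive integers write $Q=\prod_sQ_s$ and $\mathbf E_{\mathbf Q}=\prod_s\{1,\dots,Q_s\}$, and similarly for other letters. Given a window shape $\mathbf M$, a spacing $\mathbf L$ and a real measurable function $\phi$, let
$$T_{\mathbf i}=\phi\big(X(\mathbf t):(i_s-1)L_s<t_s\le(i_s-1)L_s+M_s,\ 1\le s\le n\big),\qquad \mathbf i\in\mathbf Z^n.$$
A sample on $\mathbf E_{\mathbf N}$ determines $T_{\mathbf i}$ for $\mathbf i\in\mathbf E_{\mathbf Q}$, where $Q_s=\lfloor(N_s-M_s)/L_s\rfloor+1$. The general linear statistic is $\bar T=Q^{-1}\sum_{\mathbf i\in\mathbf E_{\mathbf Q}}T_{\mathbf i}$.

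We consider a sequence of samples with $\min_sQ_s\to\infty$. The triple $(\phi,\mathbf M,\mathbf L)$ may depend on $N$. Put $\xi_{\mathbf i}=T_{\mathbf i}-ET_{\mathbf i}$. Let $\mathcal L_N$ and $V_N$ be the law and the variance of $\sqrt Q(\bar T-E\bar T)$.

**Assumptions.**

$(H_0)$ The field $X$ is homogeneous and $\alpha_X(w)\to0$.

$(H_1)$ $M_s\le aL_s$ for all $s$ and $N$, where $a$ is a fixed positive integer.

$(H_2)$ $\omega(t)=\sup_NE[\xi_{\mathbf 0}^2;\xi_{\mathbf 0}^2>t]\to0$ as $t\to\infty$.

$(H_3)$ The function $\pi(t)=\sup_NP(\xi_{\mathbf 0}^2>t)$ is integrable on $(0,\infty)$, and $\max_sQ_s/\min_sQ_s$ is bounded. The number of distinct triples $(\phi,\mathbf M,\mathbf L)$ used for samples with $2^i\le Q<2^{i+1}$ is bounded in $i$.

Assumption $(H_3)$ is needed only for almost sure convergence, and it implies $(H_2)$. For a fixed triple, both tail conditions just say that $ET_{\mathbf 0}^2<\infty$. In general, both follow from a uniformly bounded moment of any order above two.

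The first assertion of the next lemma is due to Bradley (1993).

**Lemma 1.** *Under $(H_0)$, $\rho_X(w)\le2\pi\alpha_X(w)$. If $(H_1)$ also holds, there is a nonincreasing function $r(w)\to0$, not depending on $N$, such that $\rho_T(w)\le r(w)$.*

The *coefficient* of a finite family $(z_e)_{e\in I}$ is the largest, over $A\subset I$, of the maximal correlations between $(z_e)_{e\in A}$ and $(z_e)_{e\notin A}$. The following inequalities go back to Bradley (1992) and Bryc and Smoleński (1993). We prove them because we need constants that are polynomial in $p$. Throughout, $\|\cdot\|_p$ is the $L^p$ norm.

**Lemma 2.** *Let $(z_e)$ be a finite centered family with coefficient $\rho\le1/24$.*

*(a) For square integrable Euclidean vectors, $\big|E|\sum z_e|^2-\sum E|z_e|^2\big|\le3\rho\sum E|z_e|^2$.*

*(b) For real variables and $p\ge2$, $\|\sum z_e\|_p\le Cp\,\|(\sum z_e^2)^{1/2}\|_p$.*

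*(c) For real variables and $p\ge4$, $\|\sum z_e\|_p\le Cp^2\{(\sum Ez_e^2)^{1/2}+\|\max|z_e|\|_p\}$.*

*The constant $C$ is absolute.*

The square in $(\log\log Q)^2$ comes from the next inequality. For random Euclidean vectors $(z_e)_{e\in I}$, let $G=(\langle z_e,z_{e'}\rangle)$ be their Gram matrix and $\|G\|$ its operator norm. Put $\Sigma(A)=\sum_{e\ne e'\in A}G_{ee'}$.

**Lemma 3.** *For each $\Lambda\ge1$ there are positive constants $\rho_0,\gamma_0,C_\Lambda$ with the following property. Let $0<\epsilon<1$ and $0<\gamma\le\gamma_0$. Suppose that the family has coefficient at most $\rho_0$, and that $P(|\Sigma(A)|>\epsilon/8)\le\rho_0$ for all $A\subset I$. Then*
$$P(|\Sigma(I)|>\epsilon)\le C_\Lambda e^{-\Lambda\epsilon/\gamma}+C_\Lambda e^{2\Lambda/\gamma}P(\operatorname{tr}G>\Lambda\ \text{ or }\ \|G\|>\gamma^2).$$

## 3. Consistency of the 'blocks of blocks' methods

**3.1 The jackknife and the two bootstraps.** A *design* $D$ for a sample of shape $\mathbf Q$ consists of a block shape $\mathbf b$ with $b_s\le Q_s/2$, a step $\mathbf h$ with $1\le h_s\le ab_s$, and a choice between ordinary and circular blocks. Its $q=\prod q_s$ blocks are
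$$B=\prod_s\{h_sj_s+1,\dots,h_sj_s+b_s\},\qquad0\le j_s<q_s.$$
For an ordinary design, $q_s=\lfloor(Q_s-b_s)/h_s\rfloor+1$. For a circular design, $h_s=1$, $q_s=Q_s$, and the $s$th coordinate is read modulo $Q_s$.

Let $\bar T_B$ be the average of the $T_{\mathbf i}$ over $B$. The jackknife estimate of $V_N$ is
$$\hat V_{JACK}=\frac bq\sum_B(\bar T_B-\bar T)^2.$$
The bootstrap draws $k$ blocks independently and uniformly, and averages their means to obtain $\bar T^*$. Let $\mathcal L^*_{D,k}$ be the conditional law of $\sqrt{kb}\,(\bar T^*-E^*\bar T^*)$. Its variance $\hat V_{BOOT}$ does not depend on $k$. For a circular design, $E^*\bar T^*=\bar T$.

Write $d_2$ for the Mallows (quadratic Wasserstein) distance. We measure the error of all the methods at once by
$$\Delta_N(D)=|\hat V_{JACK}-V_N|+|\hat V_{BOOT}-V_N|+\sup_{k\ge1}d_2(\mathcal L^*_{D,k},\mathcal L_N).$$
Let $\mathcal D_N(m,\kappa)$ be the set of designs with $\min_sb_s\ge m$ and $Q/b\ge\kappa$. A maximum over the empty set is zero.

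**3.2 Convergence in probability.**

**Theorem 1.** *Assume $(H_0)$–$(H_2)$. Then $V_N$ is bounded and $d_2(\mathcal L_N,N(0,V_N))\to0$. For any $m_N\to\infty$ and $\kappa_N\to\infty$,*
$$\max_{D\in\mathcal D_N(m_N,\kappa_N)}\Delta_N(D)\to0\quad\text{in probability.}$$

The mean square bounds of PR also hold without a rate, given four moments. Let $V_D=q^{-1}\sum_B\operatorname{Var}(\sqrt b\,\bar T_B)$.

**Proposition 1.** *Assume $(H_0)$, $(H_1)$ and $\sup_NE\xi_{\mathbf 0}^4<\infty$. Uniformly over designs, both variance estimates satisfy $E\hat V=V_D+O(b/Q)$ and $\operatorname{Var}\hat V=O(b/Q)$. Moreover, $V_D-V_N\to0$ if $\min_sb_s\to\infty$.*

**3.3 Almost sure convergence.**

**Theorem 2.** *Assume $(H_0)$, $(H_1)$ and $(H_3)$. For any $m_N\to\infty$ and any $c>0$,*
$$\max_{D\in\mathcal D_N(m_N,\;c(\log\log Q)^2)}\Delta_N(D)\to0\quad\text{almost surely.}$$

**Corollary 1.** *Suppose in addition that $\liminf V_N>0$. Then Theorems 1 and 2 hold with the Kolmogorov distance in place of $d_2$. If also $\sqrt Q(E\bar T-\mu)\to0$, then $\mathcal L_N$ may be replaced by the law of $\sqrt Q(\bar T-\mu)$.*

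*Under these two conditions and $(H_0)$–$(H_2)$, let $\hat D$ be any data-dependent design with $\min_s\hat b_s\to\infty$ and $Q/\hat b\to\infty$ in probability. Then the bootstrap intervals for $\mu$ based on $\hat D$ have asymptotically correct coverage.*

Theorem 1, Proposition 1 and Corollary 1 together contain Theorems 1, 2, 4 and 5 of PR. We now show that the range in Theorem 2 is exact.

**Theorem 3.** *Let $\kappa(x)$ be positive and nondecreasing, with $\kappa(x)\to\infty$, $\kappa(x)=o(x)$ and*
$$\liminf_{x\to\infty}\kappa(x)/(\log\log x)^2=0.$$
*For every $n$ there is a real field satisfying $(H_0)$, with $Ee^{|X(\mathbf 0)|}<\infty$ and $\lim V_N\in[1,\infty)$, that has the following property. Take $T=X$ and cubic samples of side $2^j$. Take any deterministic sequence of designs with cubic blocks, $Q/b\to\infty$ and $Q/b\le2^n\kappa(Q)$. Then almost surely*
$$\limsup_j\hat V_{JACK}=\limsup_j\hat V_{BOOT}=\infty.$$
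*For any deterministic $k_j\to\infty$, the Kolmogorov distance between $\mathcal L^*_{D,k_j}$ and $\mathcal L_N$ almost surely has upper limit at least $1/2$.*

Blocks of side $\lfloor2^j\kappa(Q)^{-1/n}\rfloor$ meet these conditions, have diverging sides, and satisfy $Q/b\ge\kappa(Q)$. Hence, for nondecreasing $\kappa\to\infty$ with $\kappa(x)=o(x)$, Theorem 2 holds with threshold $\kappa(Q)$ for all fields satisfying its assumptions **if and only if**
$$\liminf_{x\to\infty}\kappa(x)/(\log\log x)^2>0.$$

**3.4 Vector-valued statistics.** Suppose that $\phi$ is vector valued, that its coordinates satisfy the assumptions, and that the covariance matrix $V_N$ converges to $V$. Apply Theorem 1 or 2 to every rational linear combination of the coordinates. Polarization shows that the estimated covariance matrices converge to $V$. The Cramér–Wold device, applied along subsequences, shows that the bootstrap laws converge weakly to $N(0,V)$. The uniformity and the mode of convergence are those of the theorem used.

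## 4. Remarks and examples

**4.1 Finite-dimensional parameters.** For the mean, both theorems need only $EX(\mathbf 0)^2<\infty$. For the autocovariance at lag $\mathbf s$ of a centered field, they need only $E[X(\mathbf 0)^2X(\mathbf s)^2]<\infty$.

Finite variance is necessary for uniform convergence to a finite limit. Indeed, $T_{\mathbf 0}$ is a signed combination of block sums with shapes in $\{m,m+1\}^n$. If $ET_{\mathbf 0}^2=\infty$, one of these sums has infinite variance, so for that fixed shape $\hat V_{BOOT}\to\infty$ in probability. Now let $m=m_N$ grow slowly.

**4.2 The spectral density.** Let $X$ be real and centered, and let $T_{\mathbf i}$ be the periodogram of a window at a fixed frequency, with a uniformly bounded taper. Then $(H_2)$ holds if $EX(\mathbf 0)^4<\infty$. To see this, truncate $X$ at a fixed level. By Lemma 2(b), the normalized Fourier transform of the bounded part is bounded in $L^8$, and that of the remainder is small in $L^4$.

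If $E|X(\mathbf 0)|^{4+\delta}<\infty$, the same lemma gives the tail condition in $(H_3)$. Theorem 2 then applies to cubic samples with $M_s=L_s=2^{\lfloor\beta\log_2N_1\rfloor}$, $0<\beta<1$, and one taper for each window size. In this example the hypotheses of PR involve moments of $X$ of order above twelve.

**4.3 Scope.** The threshold in Theorem 3 is a worst case over fields with no prescribed rate. We do not study how it changes when a rate is imposed. Nor do we consider the bias rate in Theorem 3 of PR.

## 5. Technical proofs

We rescale so that $E\xi_{\mathbf 0}^2\le1$. Constants $C$ may depend on $n$, $a$ and $r(\cdot)$, and on the bounds in $(H_3)$ when it is assumed. They never depend on $N$ or on the design.

**Proof of Lemma 1.** We follow Bradley's argument. It suffices to consider bounded standardized variables $f,g$, with correlation $\varrho\ge0$, that depend on finite sets at distance at least $w$. Let $F$ and $G$ be $I^{-1/2}$ times the sums of their translates by $\mathbf t,2\mathbf t,\dots,I\mathbf t$. For large $|\mathbf t|$, these sums also depend on sets at distance at least $w$. Hence $\operatorname{Cov}(\chi(F),\chi(G))\le\alpha_X(w)$ for every continuous $\chi:\mathbf R\to[0,1]$.

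Let $|\mathbf t|\to\infty$, so that the translated pairs become independent, and then let $I\to\infty$. The bound passes to a standard normal pair with correlation $\varrho$. Letting $\chi$ approach the indicator of $(0,\infty)$ gives $\arcsin\varrho\le2\pi\alpha_X(w)$.

Finally, if $|i_s-i_s'|\ge w>a$, the corresponding windows are at distance at least $wL_s-M_s+1>w-a$. So we may take $r(w)=\min\{1,2\pi\alpha_X(w-a)\}$ for $w>a$, and $r(w)=1$ otherwise. □

**Proof of Lemma 2.** As in Bryc and Smoleński (1993), we split the family at random. Let $\varepsilon_e$ be independent random signs, independent of the family, and let $A=\{e:\varepsilon_e=1\}$. Write $E_\varepsilon$ for the average over the signs. Put $S_A=\sum_{e\in A}z_e$, $S=S_I$ and $v=\sum E|z_e|^2$.

(a) We have $4E_\varepsilon E\langle S_A,S_{A^c}\rangle=E|S|^2-v$ and $4E_\varepsilon E|S_A|^2=E|S|^2+v$. Therefore $|E|S|^2-v|\le\rho(E|S|^2+v)$, which gives (a).

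(b) Suppose that, for each subset $A$, the variable $F_A\ge0$ is a function of $(z_e)_{e\in A}$ with $P(F_A>x)\le\eta$. Then $(EF_A)^2\le2x^2+2\eta EF_A^2$. Also $EF_AF_{A^c}\le EF_A\,EF_{A^c}+\rho\|F_A\|_2\|F_{A^c}\|_2$. Since $A$ and $A^c$ have the same law,
$$E\,E_\varepsilon F_AF_{A^c}\le2x^2+(\rho+2\eta)\,E\,E_\varepsilon F_A^2.\tag{1}$$

We may assume that all $z_e$ are in $L^p$. Take $F_A=|2S_A|^{p/2}$. By (a) and Chebyshev's inequality, (1) applies with $\eta=1/48$ and $x^2=(C\sqrt v)^p$. Put $R=\sum\varepsilon_ez_e$ and $s^2=\sum z_e^2$, so that $2S_A=S+R$ and $2S_{A^c}=S-R$.

On the event $\mathcal G=\{|S|>2ps\}$,
$$E_\varepsilon F_AF_{A^c}\ge P_\varepsilon(|R|\le2s)(1-p^{-2})^{p/2}|S|^p\ge\tfrac12|S|^p,$$
$$E_\varepsilon F_A^2\le|S|^pE_\varepsilon e^{p|R|/|S|}\le3|S|^p.$$
Off $\mathcal G$, Khintchine's inequality gives $E_\varepsilon F_A^2\le(3ps)^p$. Thus (1) yields
$$\tfrac14E[|S|^p;\mathcal G]\le2(C\sqrt v)^p+(3p)^pEs^p.$$
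Since $\sqrt v\le\|s\|_p$, and $|S|\le2ps$ off $\mathcal G$, (b) follows.

(c) Apply (b), with exponent $p/2$, to the variables $z_e^2-Ez_e^2$. This gives $\|s\|_p^2\le Cpv+Cp\|s\|_p\|\max|z_e|\|_p$. Solve for $\|s\|_p$ and use (b) again. □

**Local families.** Suppose each $z_e$ is a function of $\xi$ on a set $I_e$, and each $I_e$ is at distance less than $w$ from at most $C$ of the other sets. Greedy colouring splits the family into $C+1$ subfamilies of coefficient at most $r(w)$. Fix $w_0$ with $r(w_0)\le1/24$, and call the family *local* if this holds for $w=w_0$. For centered local families, (b), (c) and the bound $E|\sum z_e|^2\le C\sum E|z_e|^2$ remain true with larger constants. Families indexed by single sites, or by the cells of a regular grid, are local.

**Proof of Lemma 3.** The idea of bounding an exponential moment by a fraction of itself is familiar from Gromov and Milman (1983). Here (1) replaces their spectral gap. Put
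$$t=\Lambda/\gamma,\quad f=\min(|\Sigma(I)|,1),\quad f_A=\min(4|\Sigma(A)|,1),\quad F_A=e^{tf_A},$$
and let $\mathcal G=\{\operatorname{tr}G\le\Lambda,\ \|G\|\le\gamma^2\}$. For the random set $A$,
$$\delta:=4\Sigma(A)-\Sigma(I)=2\sum_e\varepsilon_e\sum_{e'\ne e}G_{ee'}+\sum_{e\ne e'}\varepsilon_e\varepsilon_{e'}G_{ee'}.$$

We work on $\mathcal G$. There $|G\mathbf 1|^2\le\gamma^2\mathbf 1^TG\mathbf 1\le\gamma^2(|\Sigma(I)|+\Lambda)$ and $\|G\|_{HS}^2\le\gamma^2\Lambda$. So the coefficients of the linear part of $\delta$ have Euclidean norm at most $4\gamma(|\Sigma(I)|+\Lambda)^{1/2}$, and $E_\varepsilon\delta^2\le C\gamma^2(|\Sigma(I)|+\Lambda)$.

Apply Chebyshev's inequality, considering $|\Sigma(I)|\le2$ and $|\Sigma(I)|>2$ separately. With $P_\varepsilon$-probability at least $3/4$ we get $f_A\ge f-C_\Lambda\gamma$. The same holds for $A^c$. Hence
$$E_\varepsilon F_AF_{A^c}\ge c_\Lambda e^{2tf}\quad\text{on }\mathcal G,\qquad c_\Lambda>0.$$

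We claim that also $E_\varepsilon F_A^2\le C_\Lambda e^{2tf}$ on $\mathcal G$. This is trivial if $f=1$. Otherwise it suffices to bound $E_\varepsilon e^{2t|\delta|}$. The linear part of $\delta$ is subgaussian with scale $C_\Lambda\gamma$. For the quadratic part we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013): for a matrix $H$ with zero diagonal,
$$P_\varepsilon(|\varepsilon^TH\varepsilon|>x)\le2\exp\{-c\min(x^2/\|H\|_{HS}^2,\ x/\|H\|)\}.$$
Here $t\|H\|_{HS}\le\Lambda^{3/2}$, and $t\|H\|\le2\Lambda\gamma$ is small if $\gamma_0$ is. The claim follows by the Cauchy–Schwarz inequality.

Now (1), with $x=e^{t\epsilon/2}$ and $\eta=\rho_0$, gives
$$c_\Lambda E[e^{2tf};\mathcal G]\le2e^{t\epsilon}+3\rho_0\{C_\Lambda E[e^{2tf};\mathcal G]+e^{2t}P(\mathcal G^c)\}.$$
Choose $\rho_0\le c_\Lambda/(6C_\Lambda)$, move the middle term to the left, and apply Markov's inequality. □

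For a real array $x$ and a finite set $B$, write $S_x(B)=\sum_{\mathbf i\in B}x_{\mathbf i}$ and $Z_B(x)=|B|^{-1/2}S_x(B)$. For a rectangle $R$, let $\bar S_x(R)$ be the maximum of $|S_x(R')|$ over rectangles $R'\subset R$. A *transform* is a centered field of the form $y_{\mathbf i}=f(\xi_{\mathbf i})$.

The next lemma is a multiparameter version of the maximal inequalities of Peligrad and Gut (1999) and Utev and Peligrad (2003). Its proof uses a recursion with truncation in the same spirit.

**Lemma 4.** *Let $y$ be a transform with $v=Ey_{\mathbf 0}^2$. For every rectangle $R$ and $p\ge4$,*
$$\|\bar S_y(R)\|_p\le Cp^2\{(v|R|)^{1/2}+\|y_{\mathbf 0}\|_\infty\},\tag{2}$$
$$E\bar S_y(R)^2\le Cv|R|,\qquad E\bar S_y(R)^4\le C(v^2|R|^2+|R|Ey_{\mathbf 0}^4).\tag{3}$$

**Proof.** Let $\beta<\infty$ be the supremum of $\|\bar S_y(R)\|_p/|R|^{1/2}$ over rectangles of at most a given volume and transforms with $v\le1$ and $|y|\le|R|^{1/2}$. By scaling, (2) follows once we show $\beta\le Cp^2$.

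Fix an integer $I$. Cut each side of $R$ of length at least $I$ into $I$ nearly equal intervals, and cut the shorter sides into single points. This produces at most $I^n$ cells. The long sides give at most $nI$ slabs, each of volume between $|R|/(2I)$ and $2|R|/I$. Every subrectangle is the disjoint union of some cells and at most $2n$ rectangles, each lying in a slab.

Let $y'$ be the centered version of $y1\{y^2\le|R|/I\}$, and let $y''=y-y'$. Since $E|y''_{\mathbf 0}|\le2(I/|R|)^{1/2}$, Lemma 2(c) bounds the $L^p$ norm of $\sum_R|y''_{\mathbf i}|$ by $C_Ip^2|R|^{1/2}$. It gives the same bound for the sum over the cells of $|S_{y'}(\text{cell})|$.

The field $y'/3$ is admissible in the definition of $\beta$ for every slab. So $\|\bar S_{y'}(\text{slab})\|_p\le5\beta(|R|/I)^{1/2}$. Altogether,
$$\beta\le C_Ip^2+10n(nI)^{1/4}I^{-1/2}\beta.$$
A large $I=I(n)$ proves (2).

For (3), split $y$ in the same way at the level $y^2=v|R|$. Apply (2) to the bounded part. The sum over $R$ of the absolute values of the other part has mean at most $2(v|R|)^{1/2}$. Its second and fourth central moments are bounded by Lemma 2. □

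A *box* is a product of sets $I_s\subset\mathbf Z$, each a union of at most two intervals. Its sides are the numbers $|I_s|$. All blocks are boxes. Write $\Phi_\sigma=N(0,\sigma^2)$. The next lemma is a uniform version of the central limit theorems of Bradley (1992) and Peligrad (1996).

**Lemma 5.** *Assume $(H_0)$–$(H_2)$. There are numbers $\sigma_N\le C$, depending only on the field $\xi$, such that $d_2(\mathcal L(Z_B(\xi)),\Phi_{\sigma_N})\to0$ as $m\to\infty$, uniformly in $N$ and in boxes $B$ with all sides at least $m$.*

**Proof.** Let $y$ be a transform with $Ey_{\mathbf 0}^2\le1$, and let $w_0\le w\le\ell$. Place cubes of side $\ell$ periodically, with period $\ell+w$. Those inside $B$ cover all but a fraction $n(w/\ell+4\ell/m)$ of $B$. By Lemma 2(a),
$$|EZ_B(y)^2-EZ_{\rm cube}(y)^2|\le C\{r(w)+(w/\ell+\ell/m)^{1/2}\}.$$
So $EZ_B(y)^2$ converges to a limit $\sigma^2(y)$, uniformly in $y$ and $N$. Put $\sigma_N=\sigma(\xi)$. Both $\|Z_B(y)-Z_B(\tilde y)\|_2$ and $|\sigma(y)-\sigma(\tilde y)|$ are at most $C\|y_{\mathbf 0}-\tilde y_{\mathbf 0}\|_2$. By $(H_2)$, it therefore suffices to treat uniformly bounded transforms.

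Fix $I$ and split $I_1$ into $I$ consecutive, nearly equal parts. Delete the last $w$ points of each part, where $w\to\infty$ and $w=o(m)$. Then
$$Z_B=I^{-1/2}(Z^{(1)}+\dots+Z^{(I)})+o_{L^2}(1),$$
where the $Z^{(i)}$ are normalized sums over boxes at mutual distance at least $w$. Their joint characteristic function factorizes up to an error $CIr(w)$. They have variances $\sigma^2(y)+o(1)$ and, by Lemma 2, bounded fourth moments.

By Taylor expansion, the characteristic function of $Z_B$ at $t$ is within $C_tI^{-1/2}+o(1)$ of that of $\Phi_{\sigma(y)}$. Here $C_t$ also depends on the bound for $y$. Let $I\to\infty$. Weak convergence and convergence of second moments give convergence in $d_2$. □

**Dyadic classes.** Let $\mathbf U,\mathbf u$ be vectors of powers of two. The *class* $(\mathbf U,\mathbf u)$ consists of all designs, for all sample shapes $\mathbf Q$, with $U_s/2<Q_s\le U_s$ and $u_s/2<b_s\le u_s$. Put $K=U/u$, so that $K\asymp Q/b$. For given $\mathbf U$ and $K$ there are at most $(1+\log_2K)^n$ classes.

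Partition $\mathbf E_{\mathbf U}$ into $K$ *cells* $\Gamma$ of shape $\mathbf u$. A block meets at most $4^n$ cells, and meets each in at most $2^n$ rectangles. Since $Q_s/2\le q_sh_s\le(1+a)Q_s$ and $h_s\le ab_s$, a cell meets at most $Cq/K$ blocks.

Let $\hat F_D(x)$ be the empirical law of the $Z_B(x)$ over the blocks of $D$. Define the seminorm $|x|_D$ by $|x|_D^2=q^{-1}\sum_BZ_B(x)^2$. The counts just made give
$$d_2(\hat F_D(x),\hat F_D(x'))\le|x-x'|_D,\qquad|x|_D^2\le\frac CU\sum_\Gamma\bar S_x(\Gamma)^2.\tag{4}$$

Call a class *coarse* if $K\le U^{1/(25n)}$. Put $J=K^8$. Let $\tau^2=U/J$ for a coarse class, and $\tau^2=u$ otherwise. In both cases $\sqrt u\le\tau^2\le u$. Write
$$\xi=y+y'+y'',$$
where the three terms are the centered versions of $\xi$ restricted to $\xi^2\le\tau^2$, to $\tau^2<\xi^2\le u$, and to $\xi^2>u$. For a class that is not coarse, $y'=0$.

Below, "for large classes" means that $K$ and $\min_su_s$ exceed a threshold that may depend on $\epsilon$, $p$, $\Lambda_0$ and $\omega(\cdot)$. We often use $P(|W|>e\|W\|_K)\le e^{-K}$.

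**Lemma 6.** *Assume $(H_0)$–$(H_2)$, and fix $\epsilon,p,\Lambda_0>0$. For large classes and each design $D$ in the class,*
$$P\{d_2(\hat F_D(y),\Phi_{\sigma_N})>\epsilon\}\le K^{-p}.$$
*If the class is coarse and $\min_sU_s\ge J^3$, this probability is also at most $e^{-\Lambda_0\sqrt K}$.*

**Proof.** Convergence in $d_2$ is weak convergence together with convergence of second moments. By compactness, there are therefore $\delta\in(0,1)$ and a finite set of functions $g$, consisting of $z^2$ and bounded Lipschitz functions, with the following property. If $\sigma\le C$ and $|\int g\,dF-\int g\,d\Phi_\sigma|\le4\delta$ for all these $g$, then $d_2(F,\Phi_\sigma)\le\epsilon$.

We have $\|Z_B(y)-Z_B(\xi)\|_2^2\le C\omega(\tau^2)$. By Lemma 5, for large classes $E\int g\,d\hat F_D(y)$ is within $\delta$ of $\int g\,d\Phi_{\sigma_N}$. It remains to bound the probability that $\int g\,d\hat F_D(y)$ deviates from its mean by more than $3\delta$.

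*The polynomial bound.* Write $\int g\,d\hat F_D(y)=\sum_\Gamma\zeta_\Gamma$, where $\zeta_\Gamma$ collects the terms $q^{-1}g(Z_B(y))$ of the blocks that start in $\Gamma$. Each $\zeta_\Gamma$ depends on boundedly many cells, and each cell enters boundedly many $\zeta_\Gamma$. So the family is local.

Since $|y|\le2\sqrt u$, Lemma 2(c) bounds every moment of $Z_B(y)$. Hence $\|\zeta_\Gamma\|_p\le C_p/K$. By Lemma 2(b), for every $p\ge2$,
$$\Big\|\int g\,d\hat F_D(y)-E\int g\,d\hat F_D(y)\Big\|_p\le C_pK^{-1/2}.\tag{5}$$
The same proof applies to $y1_H$ for any nonrandom set $H$ of sites. As $p$ is arbitrary, the first assertion follows.

*The exponential bound for bounded $g$.* Colour the $\zeta_\Gamma$ using $w=\min_su_s$. This gives boundedly many subfamilies, each of coefficient at most $r(w)$. Apply Lemma 3 to the real variables $z_\Gamma=\zeta_\Gamma-E\zeta_\Gamma$ in one subfamily.

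Here $\operatorname{tr}G=\|G\|=\sum z_\Gamma^2\le C_g/K$ surely, and $E|\Sigma(A)|\le C_g/K$. Also $(\sum z_\Gamma)^2=\Sigma(I)+\operatorname{tr}G$. Taking $\gamma^2=C_g/K$ and $\Lambda$ large gives the bound $e^{-2\Lambda_0\sqrt K}$ for large classes.

*The exponential bound for $g(z)=z^2$.* Divide $\mathbf E_{\mathbf U}$ into $J^n$ equal rectangles. Each lies in a cell. Delete the last $J$ layers of each rectangle in every direction, and call the remaining rectangles $e\in I$.

The deleted set $H$ has at most $nU/J$ sites, because $U_s\ge J^3$. By Minkowski's inequality and Lemma 2(c),
$$\big\||y1_H|_D\big\|_K\le\max_B\|Z_B(y1_H)\|_K\le CK^2(U/J)^{1/2}u^{-1/2}=CK^{-3/2}.\tag{6}$$

Define the centered vectors $z_e=(q^{-1/2}Z_B(y1_e))_B\in\mathbf R^q$. Their coefficient is at most $r(J)$, and $\big||y|_D-|\sum z_e|\big|\le|y1_H|_D$.

As in (4), $|z_e|^2\le C\bar S_y(e)^2/U$. Both $|e|$ and $\tau^2$ are at most $U/J$. So Lemma 4 gives
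$$E|z_e|^2\le\frac{C|e|}U,\qquad E|z_e|^4\le\frac{C|e|}{UJ},\qquad\big\||z_e|^2\big\|_K\le\frac{CK^4}J.$$
Put $t_A=\sum_{e\in A}|z_e|^2$. By Lemma 2(c), for every $A\subset I$,
$$\|t_A-Et_A\|_K\le CK^2\{J^{-1/2}+J^{n/K}K^4/J\}\le CK^{-2}.\tag{7}$$

Let $t_\Gamma$ be the sum of $|z_e|^2$ over $e\subset\Gamma$, so that $Et_\Gamma\le C/K$. Since a block meets at most $4^n$ cells, for any real numbers $a_e$,
$$\Big|\sum a_ez_e\Big|^2\le4^n\sum_\Gamma\Big|\sum_{e\subset\Gamma}a_ez_e\Big|^2\le4^n\max_\Gamma t_\Gamma\sum a_e^2.$$
By (7), outside an event of probability $(K+1)e^{-K}$ we therefore have
$$\|G\|\le C/K,\qquad\operatorname{tr}G=t_I\le C,\qquad|t_I-Et_I|\le CK^{-2}.$$

Next, $\Sigma(A)=|\sum_{e\in A}z_e|^2-t_A$. By Lemma 2(a) its mean is $O(r(J))$. By (5), applied to $y1_{\cup A}$, and by (7), its variance is $O(1/K)$. For any fixed $\Lambda$, the hypotheses of Lemma 3 thus hold for large classes. With $\gamma^2=C/K$ and $\Lambda$ large,
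$$P(|\Sigma(I)|>\delta)\le C_\Lambda e^{-\Lambda\delta\sqrt K/C}+C_\Lambda e^{C\Lambda\sqrt K}(K+1)e^{-K}\le e^{-2\Lambda_0\sqrt K}.$$

Finally, $|\sum z_e|^2=\Sigma(I)+t_I$. By (6) and Lemma 2(a), $E|y|_D^2-Et_I=O(r(J)+K^{-3/2})$. Together with (6) and (7), this shows that $\big||y|_D^2-E|y|_D^2\big|\le3\delta$ outside an event of probability $e^{-2\Lambda_0\sqrt K}+(K+2)e^{-K}$. Summing over the finitely many $g$ completes the proof. □

**Proof of Theorems 1 and 2.** The first assertion of Theorem 1 follows from Lemma 5, which also gives $V_N-\sigma_N^2\to0$. We shall prove that
$$\eta_N:=\max_Dd_2(\hat F_D(\xi),\Phi_{\sigma_N})\to0,\tag{8}$$
over the stated set of designs and in the stated mode. By (4), we may treat $y$, $y'$ and $y''$ separately. Fix $\epsilon\in(0,1)$. Sums over $t$, $K$ and $U$ below run over powers of two.

*Step 1: small values.* We claim that the bounds of Lemma 6 hold for $\max_Dd_2(\hat F_D(y),\Phi_{\sigma_N})$, where the maximum is over a whole class. A class that is not coarse has at most $CU^3\le CK^{75n}$ designs, so a union bound suffices.

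For a coarse class, put $\delta_s=U_s/J$. The *type* of a design records whether it is circular, together with the integers
$$\lfloor Q_s/\delta_s\rfloor,\quad\lfloor b_s/\delta_s\rfloor,\quad\lfloor q_sh_s/\delta_s\rfloor,\quad\min(q_s,J),\qquad1\le s\le n.$$
There are at most $CJ^{4n}$ types.

For $\mathbf x$ uniform on $[0,1)^n$, the block $B(\mathbf x)$ with offsets $h_s\lfloor q_sx_s\rfloor$ is uniform among the blocks of $D$. If $D'$ has the same type as $D$, then
$$|h_s\lfloor q_sx_s\rfloor-h_s'\lfloor q_s'x_s\rfloor|\le C\delta_s.$$
Indeed, either $q_s=q_s'$, or else $q_s,q_s'\ge J$ and so $h_s,h_s'\le C\delta_s$.

It follows that $1_{B(\mathbf x)}-1_{B'(\mathbf x)}$ is a signed sum of boundedly many indicators of *thin* rectangles, meaning rectangles whose $s$th side is at most $C\delta_s$ for some $s$. This includes the circular case: in each coordinate, a block with offset $j$ is $(j,\min(j+b_s,Q_s)]\cup(0,(j+b_s-Q_s)_+]$.

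Also $b'/b=1+O(K^{-7})$. Let $\Omega$ be the maximum of $|S_y|$ over thin rectangles in $\mathbf E_{\mathbf U}$. Then
$$d_2(\hat F_D(y),\hat F_{D'}(y))\le C\Omega u^{-1/2}+CK^{-7}|y|_{D'}.$$

Each nonempty thin rectangle lies in one of $CJ$ fixed slabs of volume at most $CU/J$. By (2) with $p=K$, we have $\Omega u^{-1/2}\le CK^{-3/2}$ outside an event of probability $CJe^{-K}$. Moreover, $|y|_{D'}\le\sigma_N+d_2(\hat F_{D'}(y),\Phi_{\sigma_N})$. Apply Lemma 6 to one design of each type. The polynomial number of types is absorbed because $p$ and $\Lambda_0$ are arbitrary. This proves the claim.

*Step 2: intermediate values.* For a coarse class, let
$$v=E[\xi_{\mathbf 0}^2;\ U/J<\xi_{\mathbf 0}^2\le u]\le\omega(\sqrt U).$$
By (3), $E\bar S_{y'}(\Gamma)^2\le Cuv$ and $E\bar S_{y'}(\Gamma)^4\le Cu^2v$. So $U^{-1}\sum_\Gamma\bar S_{y'}(\Gamma)^2$ has mean at most $Cv$ and, by locality, variance at most $Cv/K$. For large classes, (4) and Chebyshev's inequality give
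$$P(\max_D|y'|_D>\epsilon)\le C_\epsilon v/K.\tag{9}$$

*Step 3: large values.* Here we treat all classes with a given $\mathbf U$ at once. Put $\nu_R(t)=\#\{\mathbf i\in R:\xi_{\mathbf i}^2>t\}$. Let $x_1\ge x_2\ge\dots$ be those $|\xi_{\mathbf i}|$, $\mathbf i\in\Gamma$, that exceed $\sqrt u$. If $t<x_i^2\le2t$, then $i\le\nu_\Gamma(t)$. By the Cauchy–Schwarz inequality,
$$\Big(\sum x_i\Big)^2\le2\sum i^2x_i^2\le4\sum_{t\ge u}t\,\nu_\Gamma(t)^3.\tag{10}$$
Centering adds at most $\sqrt u\,\omega(u)$ to $\bar S_{y''}(\Gamma)$. Outside an event of probability at most $U\pi(U)$, all $\xi_{\mathbf i}^2$ on $\mathbf E_{\mathbf U}$ are at most $U$. Then only $t<U$ contributes to (10).

Consider the partitions $\mathcal P$ of $\mathbf E_{\mathbf U}$ into congruent dyadic rectangles of volume $t$. There are at most $(1+\log_2(U/t))^n$ of them. If $u\le t$, the partition into cells refines one of them, and for that one
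$$\sum_\Gamma\nu_\Gamma(t)^3\le H_{\mathcal P}(t):=\sum_{R\in\mathcal P}\nu_R(t)^3.$$

For $|R|=t$ we have $E\nu_R(t)\le t\pi(t)\le1$. Lemma 2(c) then gives $E\nu_R(t)^6\le Ct\pi(t)$. Hence the mean and the variance of $H_{\mathcal P}(t)$ are both at most $CUP(\xi_{\mathbf 0}^2>t)$, by the same calculation with $P(\xi_{\mathbf 0}^2>t)$ in place of $\pi(t)$. Put
$$\Theta_{\mathbf U}=\frac1U\sum_{t<U}t\max_{\mathcal P}|H_{\mathcal P}(t)-EH_{\mathcal P}(t)|.$$
We have $\sum_{t\ge u}tP(\xi_{\mathbf 0}^2>t)\le2\omega(u)$. So, outside the exceptional event, simultaneously for every class and every design in it,
$$|y''|_D^2\le C\omega(u)+C\Theta_{\mathbf U}.\tag{11}$$

By Minkowski's inequality,
$$\|\Theta_{\mathbf U}\|_2\le C\sum_{t<U}(t/U)^{1/2}(1+\log_2(U/t))^{n/2}(t\pi(t))^{1/2}.$$
The Cauchy–Schwarz inequality now gives
$$E\Theta_{\mathbf U}^2\le C\sum_{t<U}(t/U)^{1/2}\,t\pi(t).\tag{12}$$

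*Step 4: (8) in probability.* The failure probabilities in Steps 1 and 2 are at most $C_\epsilon/K$. Their sum over the classes with $K\ge2^{-n}\kappa_N$ tends to zero. Since $t\pi(t)\le\omega(t)\to0$, both $U\pi(U)$ and the right side of (12) tend to zero. Together with (11), this proves (8) in probability.

*Step 5: (8) almost surely.* Under $(H_3)$, each volume $U$ occurs with only boundedly many shapes $\mathbf U$ and triples $(\phi,\mathbf M,\mathbf L)$. By the Borel–Cantelli lemma, it suffices to show that the failure probabilities are summable over $U$. Note that $\sum_tt\pi(t)<\infty$.

In Step 3, this makes both $U\pi(U)$ and the right side of (12) summable.

In Step 2, $v\le2\sum_{UK^{-8}\le t<U}t\pi(t)$. For fixed $K$, each $t$ occurs for at most $8\log_2K$ values of $U$. So the sum of (9) over all $U$ and all classes is at most
$$C_\epsilon\sum_KK^{-1}(1+\log_2K)^{n+1}\sum_tt\pi(t)<\infty.$$

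In Step 1, the classes that are not coarse contribute $O(1/U)$ in total, if $p$ is large. For a coarse class and large $U$, the bound on the aspect ratio gives $J^3\le U^{24/(25n)}\le\min_sU_s$. So the exponential bound applies. The relevant classes have $K\ge c'(\log\log U)^2$ with $c'>0$. If $\Lambda_0$ is large in terms of $c'$, they contribute at most
$$\sum_{K\ge c'(\log\log U)^2}(1+\log_2K)^ne^{-\Lambda_0\sqrt K}\le C(\log U)^{-2}.$$
This is summable over powers of two, and (8) holds almost surely.

*Step 6: conclusion.* The law $\mathcal L^*_{D,k}$ is that of the normalized sum of $k$ independent centered draws from $\hat F_D(\xi)$. As in Bickel and Freedman (1981), couple each draw optimally with a $\Phi_{\sigma_N}$ variable, using independent pairs. Centering does not increase the mean square difference. Hence $d_2(\mathcal L^*_{D,k},\Phi_{\sigma_N})\le\eta_N$ for every $k$. In particular, $|\hat V_{BOOT}^{1/2}-\sigma_N|\le\eta_N$.

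Let $\bar z_D$ be the mean of $\hat F_D(\xi)$, and let $\bar z=\sqrt b(\bar T-E\bar T)$. Then
$$\hat V_{BOOT}=|\xi|_D^2-\bar z_D^2,\qquad\hat V_{JACK}=\hat V_{BOOT}+(\bar z_D-\bar z)^2.\tag{13}$$
The number $\bar z$ is the mean $\bar z_{D'}$ for the circular design $D'$ with the same $\mathbf b$. So $|\bar z_D|$ and $|\bar z|$ are both at most $\eta_N$. Lemma 5 now gives both theorems. □

**Proof of Proposition 1.** By Lemma 2, $EZ_B(\xi)^4\le C$. The argument for (5), with $p=2$, gives $\operatorname{Var}|\xi|_D^2\le Cb/Q$. Also $E|\xi|_D^2=V_D$. Both $\bar z_D$ and $\bar z$ are linear combinations of the $\xi_{\mathbf i}$, $\mathbf i\in\mathbf E_{\mathbf Q}$, with weights $O(\sqrt b/Q)$. By Lemma 2(b), their $L^4$ norms are $O((b/Q)^{1/2})$. Now use (13). The last assertion follows from Lemma 5. □

**Proof of Corollary 1.** The laws $\Phi_{\sigma_N}$ eventually have uniformly bounded densities. So closeness to them in $d_2$ implies closeness in the Kolmogorov distance, and a vanishing shift has no effect. For a data-dependent design, choose deterministic $m_N,\kappa_N\to\infty$ so slowly that $P(\hat D\in\mathcal D_N(m_N,\kappa_N))\to1$. By Theorem 1, the bootstrap quantiles then differ from those of $\Phi_{\sigma_N}$ by $o_P(1)$. □

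**Proof of Theorem 3.** The field will be Gaussian white noise plus randomly placed wavelets whose amplitudes have exponential tails.

*Construction.* Put $\kappa_j=2^n\kappa(2^{jn})$, so that $\liminf\kappa_j/\log^2j=0$. Choose integers $j_i$ with $j_{i+1}\ge2j_i$ and $\kappa_{j_i}\le i^{-4}\log^2j_i$. With $j_0=0$, let $\lambda_j=1/i$ for $j_{i-1}<j\le j_i$. Then $\lambda_j\downarrow0$, and
$$\sum_j\exp(-x\sqrt{\kappa_j}/\lambda_j)=\infty\quad\text{for every }x>0,\tag{14}$$
because the $i$th group of terms contributes at least $\frac12j_i^{1-x/i}$.

Let $\chi_j$ equal $2^{-(j+2)/2}$ on $(0,2^{j+1}]$, equal $-2^{-(j+2)/2}$ on $(2^{j+1},2^{j+2}]$, and vanish elsewhere. Define the unit vectors $\psi_{j,\mathbf t}(\mathbf i)=\prod_s\chi_j(i_s-t_s)$ in $\ell^2(\mathbf Z^n)$.

Let $\Pi_j$, $j\ge1$, be independent Poisson processes of points $(\mathbf t,\theta)\in\mathbf Z^n\times\mathbf R$, with intensity $2^{-(j+2)n}\frac12e^{-|\theta|}d\theta$ at each site. Let $W$ be an independent field of independent standard normal variables. Put
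$$Y_j=\lambda_j\sum_{(\mathbf t,\theta)\in\Pi_j}\theta\,\psi_{j,\mathbf t},\qquad X=W+\sum_{j\ge1}Y_j.$$
Each $Y_j(\mathbf i)$ is compound Poisson, with rate one and Laplace jumps of scale $\lambda_j2^{-(j+2)n/2}$. So the series converges, and $X$ is homogeneous and centered with $Ee^{|X(\mathbf 0)|}<\infty$.

*Mixing.* For each $j$, partition $\mathbf Z^n$ into cubes $c$ of side $2^{j+2}$. We first show that
$$\sum_{j,c}\max_{\mathbf t\in c}\langle v,\psi_{j,\mathbf t}\rangle^2\le C|v|^2,\qquad v\in\ell^2(\mathbf Z^n).\tag{15}$$
Select one position in every cube. A selected wavelet of level $j$ has nonzero inner product with only boundedly many selected wavelets of each level $j'$. For $j'\ge j$, this follows from the supports. For $j'<j$, the smaller wavelet must straddle one of the three jumps of the larger one in every coordinate. Each inner product is at most $2^{-n|j-j'|/2}$ in absolute value. So the Gram matrix has bounded absolute row sums, which proves (15).

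Fix $j_*$ and let $Y=\sum_{j>j_*}Y_j$. We claim that, for every bounded smooth function $F$ of finitely many coordinates with bounded gradient,
$$\operatorname{Var}F(Y)\le C\lambda_{j_*}^2E|\nabla F(Y)|^2.\tag{16}$$

Fix a level $j>j_*$ and a cube $c$. The points of $\Pi_j$ over $c$ are the first $\nu$ terms of an i.i.d. sequence $(\mathbf t_i,\theta_i)$, where $\nu$ is an independent Poisson variable of mean one. Let $Y^{(i)}$ be $Y$ with $\nu$ replaced by $i$, and put $d_i=F(Y^{(i)})-F(Y^{(i-1)})$.

Integration by parts and the Cauchy–Schwarz inequality give $E(f(\theta)-f(0))^2\le4Ef'(\theta)^2$ for a Laplace variable $\theta$. Applied to $\theta_i$, this yields
$$Ed_i^2\le4\lambda_j^2E\max_{\mathbf t\in c}\langle\nabla F(Y^{(i)}),\psi_{j,\mathbf t}\rangle^2.$$
Moreover,
$$\Big(\sum_{i\le\nu}d_i\Big)^2\le2\sum_{i\le\nu}2^{\nu-i}d_i^2,\qquad\sum_{l\ge i}2^{l-i}P(\nu=l)\le e^2P(\nu=i).$$
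Consequently,
$$E\{F(Y)-F(Y^{(0)})\}^2\le8e^2\lambda_j^2E\max_{\mathbf t\in c}\langle\nabla F(Y),\psi_{j,\mathbf t}\rangle^2.$$
The left side bounds the expected conditional variance of $F(Y)$ given the points of all other cubes and levels. By the Efron–Stein inequality, the variance of a function of independent inputs is at most the sum of these expected conditional variances. Summing and using (15) proves (16).

We now use the principle that a Poincaré inequality for a signal limits its maximal correlation with the signal plus Gaussian noise; compare Klartag and Ordentlich (2024). Let $f(X)$ and $g(X)$ be bounded and centered, and let them depend on finite sets at distance at least $2^{j_*+2}$. Given $Y$, they are independent, because no wavelet of level at most $j_*$ meets both sets.

Put $F_f(y)=Ef(y+X-Y)$, so that $F_f(Y)=E[f(X)\mid Y]$. This function is smooth, with $\partial_{\mathbf i}F_f(y)=E[W(\mathbf i)f(y+X-Y)]$. Bessel's inequality gives $E|\nabla F_f(Y)|^2\le Ef(X)^2$. By (16),
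$$|Ef(X)g(X)|=|\operatorname{Cov}(F_f(Y),F_g(Y))|\le C\lambda_{j_*}^2\|f(X)\|_2\|g(X)\|_2.$$
Thus $\rho_X(2^{j_*+2})\le C\lambda_{j_*}^2\to0$, and $(H_0)$ holds. By Lemma 5, $V_N$ has a finite limit. The independent summand $W$ makes this limit at least one.

*Failure of the methods.* Fix a large $x\ge40$. Let $R_j$ be the set of points $(\mathbf t,\theta)$ with
$$\tfrac142^j\le t_1+2^{j+1}\le\tfrac132^j,\qquad-2^j\le t_s\le0\ \ (s\ge2),\qquad|\theta|>2^nx\sqrt{\kappa_j}/\lambda_j.$$
Let $A_j$ be the event that $\Pi_j$ has exactly one point in $R_j$. These events are independent. For large $j$, $P(A_j)$ is of order $\exp(-2^nx\sqrt{\kappa_j}/\lambda_j)$. So $\sum P(A_j)=\infty$ by (14).

Let $X^{(j)}$ be $X$ with the points of $\Pi_j$ in $R_j$ removed. It is independent of $A_j$. By independence and the symmetry of $\theta$, $EZ_B(X^{(j)})^2\le EZ_B(X)^2\le C$. Let $D_j$ be the $j$th design, and put $A_j'=A_j\cap\{|X^{(j)}|_{D_j}^2\le x\}$. Then
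$$P(A_j')\ge(1-C/x)P(A_j),\qquad P(A_j'\cap A_l')\le P(A_j)P(A_l)\quad(j\ne l).$$
The lemma of Kochen and Stone (1964) says that, when $\sum P(A_j')=\infty$,
$$P(A_j'\text{ i.o.})\ge\limsup_m\frac{\big(\sum_{j\le m}P(A_j')\big)^2}{\sum_{j,l\le m}P(A_j'\cap A_l')}.$$
Hence $P(A_j'\text{ i.o.})\ge(1-C/x)^2$.

On $A_j'$, the removed wavelet takes the values $\pm\lambda_j\theta2^{-n}Q^{-1/2}$ on the sample cube. It changes sign once, across a hyperplane lying between one quarter and one third of the way along the first axis. Since $b_1/Q_1\to0$ and $h_1\le ab_1$, for large $j$ at least one fifth of the blocks lie wholly on each side.

On those blocks, the wavelet contributes at least $x(\kappa_jb/Q)^{1/2}\ge x$ to $Z_B$ in absolute value, with opposite signs on the two sides. At most a fraction $4/x\le1/10$ of all blocks have $|Z_B(X^{(j)})|>x/2$. So $\hat F_{D_j}(X)$ puts mass at least $1/10$ on each of $(-\infty,-x/2]$ and $[x/2,\infty)$. Both variance estimates are then at least $x^2/40$.

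For the distributions we use the Kolmogorov–Rogozin inequality (Rogozin, 1961). Suppose $k$ i.i.d. variables each give mass at most $1-\eta$ to every interval of length $\ell$. Then their sum gives mass at most $C\ell'/(\ell\sqrt{k\eta})$ to every interval of length $\ell'\ge\ell$.

Take $\ell=x/2$, $\eta=1/10$ and $\ell'=2\sqrt{xk_j}$. On $A_j'$, for large $j$, the law $\mathcal L^*_{D_j,k_j}$ gives mass at most $C/\sqrt x$ to $[-\sqrt x,\sqrt x]$. By Chebyshev's inequality, $\mathcal L_N$ gives this interval mass at least $1-C/x$. Their Kolmogorov distance is therefore at least $1/2-C/\sqrt x$.

These bounds hold for infinitely many $j$ with probability at least $(1-C/x)^2$. Letting $x\to\infty$ proves the theorem. □
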